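# A SHARP CONDITION AGAINST JAMMING IN THE LIU–YUAN TRUST REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region algorithm of Liu and Yuan computes a normal step from the constraints that are violated or nearly active, and shortens it by a ratio test on the others. We determine which nonincreasing sequences of activity tolerances $\epsilon_k$ make this construction globally convergent. Assume twice continuously differentiable data, bounded iterates and radii, and bounded, uniformly positive definite matrices, and run the algorithm without its stopping test. Then an accumulation point that is a Fritz John point or an infeasible stationary point is guaranteed if and only if $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$. Every summable sequence fails on a linear program. With zero tolerance and identity matrices, there is a fixed linear program for which it is undecidable whether a given rational starting point leads to a solution. With zero tolerance and exact Hessians, the iterates converge to an infeasible nonstationary point for an open set of strictly convex quadratic programs and starting points in four variables.

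*Key words:* Trust region algorithm, Jamming, Active set tolerance, Lower bound, Undecidability.

## 1. Introduction

A method for constrained optimization jams when its steps are cut so short that the iterates converge to a nonstationary point. The classical remedy, due to Zoutendijk(1960), is to treat nearly active constraints as active. Wolfe(1972) gave an example of jamming with linear constraints and a convex objective which is not twice differentiable. For interior point methods, false convergence was shown by Mascarenhas(1997) on a degenerate linear program, by Wächter and Biegler(2000) on a nonconvex problem, and by Leyffer(2005) on a problem with complementarity constraints.

This paper concerns the algorithm of Liu and Yuan(2001) for the problem

$$\min\ f(x)\quad s.t.\quad c_i(x)=0,\ i\in E;\qquad c_i(x)\ge0,\ i\in I. \tag{1.1}$$

Like the methods of Burke(1992) and Yuan(1995), it is intended to work without regularity of the constraints. Its distinctive feature is that the normal step ignores the inactive inequalities, and is then multiplied by a factor $\tau_k\le1$ so that their linearizations stay satisfied. Liu and Yuan define activity by $c_i(x_k)\le0$, and recommend a small positive tolerance in practice.

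Their Lemmas 3.4 and 3.5 treat an unbounded penalty parameter. Their Theorem 3.6 treats a bounded one, but assumes that the limit point is feasible. One case remains, namely a bounded parameter and an infeasible limit. We show that jamming occurs in this case, with $\tau_k\to0$, so the feasibility assumption cannot be removed. We also find exactly what is needed to prevent it. Let $\epsilon_k$ be the tolerance at iteration $k$ and $B_k$ the model Hessian. All results are for exact arithmetic, and the examples use the parameter range (2.8), which includes a setting tested by Liu and Yuan.

1. For nonincreasing tolerances, a stationary accumulation point is guaranteed under Assumption 2.2 if and only if $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$ (Theorem 4.4). On one fixed linear program, with $B_k=I$, the violation can stay at least $1/2$ until the sum of the tolerances exceeds a fixed constant (Theorem 4.3).
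2. For $\epsilon_k=0$ and $B_k=I$, there is a fixed linear program with a nonsingular constraint matrix on which success from a given rational point is undecidable (Theorem 4.5). Thus no decidable hypothesis describes exactly the successful runs.
3. For $\epsilon_k=0$ and exact Hessians, jamming occurs on an open set of strictly convex quadratic programs and starting points (Theorem 5.1). These problems satisfy linear independence and strict complementarity. In contrast with the examples cited above, they are at once smooth, convex and nondegenerate.

To our knowledge, the results closest to the second one are those on predicting the simplex method, which can be NP-hard or PSPACE-complete; see Disser and Skutella(2019), Adler, Papadimitriou and Rubinstein(2014), and Fearnley and Savani(2015). Those questions are decidable. Gamarnik and Katz(2010) proved undecidability for reflected paths in an orthant, using a nonsymmetric reflection matrix.

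The simulation of machines by piecewise linear maps, and the coding of a bit sequence by a point of a Cantor set, are known; see Koiran, Cosnard and Garzon(1994) and Siegelmann and Sontag(1995). The new tool here is Lemma 4.1. It makes the ratio test on a linear program carry out a prescribed recurrence given by a minimum of linear forms.

Section 2 states the algorithm. Section 3 proves that nonsummable tolerances suffice. The lower bounds are in section 4, and the quadratic example is in section 5.

We write $|\cdot|$ for the Euclidean norm, $g_k=\nabla f(x_k)$ and $c_k=c(x_k)$. The vector $c_-$ has components $c_i$ for $i\in E$ and $\min\{c_i,0\}$ for $i\in I$. The norm $\|\cdot\|$ is any fixed $L_q$ norm, $1\le q\le\infty$.

## 2. The Algorithm

Let $v(x)=\|c(x)_-\|$, $v_k=v(x_k)$ and $P(x,\mu)=f(x)+\mu v(x)$. Given tolerances $\epsilon_k\ge0$, put

$$I_k=\{i\in I:\ c_i(x_k)\le\epsilon_k\},\qquad J_k=E\cup I_k .$$

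Let $V_k(d)=\|(c_k+\nabla c_k^Td)_-\|$, and let $V_k^J(d)$ be the same expression with only the components in $J_k$. Then $V_k^J\le V_k$ and $V_k^J(0)=v_k$.

**Algorithm 2.1** (Liu and Yuan(2001)). Choose $x_0$, $\mu_0>0$, $\Delta_0>0$ and $\delta\in(0,1)$. Iteration $k$ is as follows.

*Step 1.* Let $d_{k1}$ solve

$$\min\ \psi_k(d)=\tfrac12d^TB_kd+\mu_kV_k^J(d)\quad s.t.\quad |d|\le\delta\Delta_k. \tag{2.1}$$

Let $\tau_k$ be the largest $\tau\le1$ with $c_i(x_k)+\tau\nabla c_i(x_k)^Td_{k1}\ge0$ for all $i\notin J_k$.

*Step 2.* Let $d_{k2}$ solve

$$\begin{aligned}\min\ &\varphi_k(d)=g_k^Td+\tfrac12d^TB_kd\\ s.t.\ \ &\nabla c_i(x_k)^Td=0,\ i\in E;\qquad \nabla c_i(x_k)^Td\ge0,\ i\in I_k;\\ &c_i(x_k)+\nabla c_i(x_k)^T(\tau_kd_{k1}+d)\ge0,\ i\notin J_k;\qquad |\tau_kd_{k1}+d|\le\Delta_k.\end{aligned}\tag{2.2}$$

Put $s_k=\tau_kd_{k1}+d_{k2}$, $\Psi_k=\psi_k(0)-\psi_k(d_{k1})$ and $\Phi_k=-\varphi_k(d_{k2})$.

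*Step 3.* Let $Pred_k(\mu)=\mu(v_k-V_k(s_k))-\varphi_k(s_k)$. If

$$Pred_k(\mu)\ge\tfrac12\tau_k\Psi_k \tag{2.3}$$

holds for $\mu=\mu_k$, set $\mu_{k+1}=\mu_k$. Otherwise choose $\mu_{k+1}\ge2\mu_k$ satisfying (2.3). Put $Pred_k=Pred_k(\mu_{k+1})$.

*Step 4.* If $s_k=0$, keep $x_k$ and $\Delta_k$. Otherwise let $r_k=[P(x_k,\mu_{k+1})-P(x_k+s_k,\mu_{k+1})]/Pred_k$. Set $x_{k+1}=x_k+s_k$ if $r_k>0$ and $x_{k+1}=x_k$ if not, and

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,2|s_k|\},&r_k\ge0.9,\\ \Delta_k,&0.1\le r_k<0.9,\\ \min\{\Delta_k/4,|s_k|/2\},&r_k<0.1.\end{cases}\tag{2.4}$$

We have made two changes. The tolerance may depend on $k$, and the test which stops at a short step is omitted, so that every run is infinite.

**Assumption 2.2.** *(1) $f$ and $c$ are twice continuously differentiable; (2) the matrices $B_k$ are symmetric, bounded and uniformly positive definite; (3) $\{x_k\}$ is bounded, and $\Delta_k\le\bar\Delta$ for some constant $\bar\Delta$.*

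This is Assumption 3.2 of Liu and Yuan(2001) with positive definiteness added. In return we need no hypothesis on the size of $d_{k1}$.

Define the continuous function

$$\chi(x)=v(x)-\min_{|d|\le1}\|(c(x)+\nabla c(x)^Td)_-\|.$$

We call $x$ *stationary* if it is a feasible Fritz John point, or if $v(x)>0$ and $\chi(x)=0$. When the constraints are linear and consistent, $v$ is convex with minimum zero, so no infeasible point is stationary.

The inequality in the next lemma is essentially (3.28) of Liu and Yuan(2001).

**Lemma 2.3.** *If $B_k$ is positive definite, then iteration $k$ is well defined and*

$$Pred_k(\mu_k)\ge\tau_k\Psi_k+\Phi_k-\tau_kd_{k1}^T(g_k+B_kd_{k2}). \tag{2.5}$$

*Suppose also that the constraints are linear and that*

$$f(x_k+s_k)-f(x_k)\le\varphi_k(s_k),\qquad d_{k1}^T(g_k+B_kd_{k2})\le0. \tag{2.6}$$

*Then $\mu_{k+1}=\mu_k$, $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\max\{\Delta_k,2|s_k|\}$.*

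*Proof.* We have $\tau_k>0$, and $d=0$ is feasible for both subproblems. By strict convexity, $\Psi_k>0$ unless $d_{k1}=0$, and $\Phi_k>0$ unless $d_{k2}=0$. The constraints of (2.2) give $V_k(s_k)\le V_k^J(\tau_kd_{k1})$. Since $V_k^J$ is convex,

$$\mu_k(v_k-V_k(s_k))\ge\tau_k\left(\Psi_k+\tfrac12d_{k1}^TB_kd_{k1}\right). \tag{2.7}$$

Expanding $\varphi_k(s_k)$ and using $\tau_k^2\le\tau_k$ gives (2.5). If $d_{k1}=0$, then (2.3) holds for $\mu_k$. Otherwise (2.7) is positive, and (2.3) holds for large $\mu$. In both cases $Pred_k>0$ if $s_k\ne0$.

Under (2.6), inequality (2.5) implies (2.3) for $\mu_k$. For linear constraints $v(x_k+s_k)=V_k(s_k)$, so $r_k\ge1$ if $s_k\neq 0$. ∎

All the examples of sections 4 and 5 use parameters with

$$\mu_0\ge1,\qquad\Delta_0\ge4,\qquad\delta\Delta_0\ge1. \tag{2.8}$$

The values $\mu_0=1$, $\Delta_0=5$, $\delta=0.8$ from the experiments of Liu and Yuan satisfy (2.8).

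## 3. Global Convergence with Nonsummable Tolerances

In this section Assumption 2.2 is in force. The letters $a$ and $K$ denote positive constants which do not depend on $k$ and may change from line to line. The first lemma is a weighted form of the usual count of unsuccessful iterations, for which see Powell(1984).

**Lemma 3.1.** *Let $\{\epsilon_k\}$ be positive and nonincreasing with limit zero. If, for all large $k$, $\mu_k$ is constant and*

$$Pred_k\ge a\min\{\Delta_k,\epsilon_k\}, \tag{3.1}$$

*then $\sum\epsilon_k<\infty$.*

*Proof.* After dropping finitely many iterations, the hypotheses hold for all $k$ and $\epsilon_0\le1$. By (3.1), $s_k\neq0$. Let $\mathcal S=\{k:r_k\ge0.1\}$.

Taylor's theorem gives $(1-r_k)Pred_k\le K|s_k|^2$. For $k\notin\mathcal S$ it follows that $K|s_k|^2\ge\min\{|s_k|,\epsilon_k\}$. Hence $|s_k|\ge\min\{1/K,\epsilon_k\}$, and $\Delta_{k+1}\ge|s_k|/4\ge a\epsilon_k$. For $k\in\mathcal S$ the radius does not decrease. As $\epsilon_k$ is nonincreasing, induction gives a constant $a_0>0$ with

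$$\min\{\Delta_k,\Delta_{k+1}\}\ge a_0\epsilon_k\quad\text{for all }k. \tag{3.2}$$

So each $k\in\mathcal S$ reduces $P$ by at least $a\epsilon_k$. Along the run $P$ never increases and is bounded below. Therefore $\sum_{k\in\mathcal S}\epsilon_k<\infty$.

Let $b_k=\log_2(\bar\Delta/\Delta_k)\ge0$. By (2.4), $b_{k+1}-b_k$ is at least $-1$ for $k\in\mathcal S$ and at least $2$ otherwise. Summation by parts and (3.2) give, for every $N$,

$$\begin{aligned}2\sum_{k\le N,\,k\notin\mathcal S}\epsilon_k-\sum_{k\le N,\,k\in\mathcal S}\epsilon_k&\le\sum_{k\le N}\epsilon_k(b_{k+1}-b_k)\\&\le\sum_{k<N}(\epsilon_k-\epsilon_{k+1})b_{k+1}+\epsilon_Nb_{N+1}\le\int_0^{\epsilon_0}\log_2\frac{\bar\Delta}{a_0\xi}\,d\xi .\end{aligned}$$

The integral is finite, which proves the lemma. ∎

**Lemma 3.2.** *Suppose that $\epsilon_k\to0$ and that no accumulation point of $\{x_k\}$ is stationary. Let $\rho_k=\min\{v_k,\Delta_k\}$. Then there is $\bar v>0$ such that, for all large $k$,*

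$$|d_{k1}|\le K\rho_k,\qquad\Psi_k\ge a\mu_k\rho_k, \tag{3.3}$$

$$\Phi_k\ge a\Delta_k\quad\text{if }v_k\le\bar v. \tag{3.4}$$

*Proof.* Let $x^*$ be a feasible accumulation point, and let $I^*$ be its set of active inequalities. It is not a Fritz John point. So the equality gradients are independent at $x^*$, and Motzkin's theorem gives a direction in their null space which strictly increases every $c_i$, $i\in I^*$, and strictly decreases $f$. Scale this direction and project it onto the null space at a nearby point $x$. On an open neighbourhood of $x^*$ we obtain bounded vectors $y(x)$ and a constant $\eta>0$ with

$$\nabla c_E(x)^Ty(x)=0,\quad\nabla c_i(x)^Ty(x)\ge1\ (i\in I^*),\quad\nabla f(x)^Ty(x)\le-1,\quad c_i(x)\ge\eta\ (i\in I\setminus I^*). \tag{3.5}$$

Add a large fixed multiple of $v(x)y(x)$ to the least norm solution of the linearized equalities. After shrinking the neighbourhood, the result $\hat d$ satisfies all the linearized constraints, and $|\hat d|\le Kv(x)$.

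The feasible accumulation points form a compact set. Cover it by finitely many such neighbourhoods, with common constants, and call their union $\Omega$. Let $x_k\in\Omega$. Either $|\hat d|>\delta\Delta_k\ge|d_{k1}|$, or $\hat d$ is feasible for (2.1) and $d_{k1}^TB_kd_{k1}\le2\psi_k(\hat d)=\hat d^TB_k\hat d$. In both cases

$$|d_{k1}|\le Kv_k. \tag{3.6}$$

By compactness, for small $\bar v>0$ all large $k$ with $v_k\le\bar v$ have $x_k\in\Omega$. Using (3.6), we take $\bar v$ so small that also $|\nabla c_i(x_k)^Td_{k1}|\le\eta/2$ for these $k$ and all $i$.

For the large $k$ with $v_k>\bar v$, the number $\chi(x_k)$ is bounded away from zero, since no accumulation point is stationary. For these $k$, (3.6) holds with $K=\bar\Delta/\bar v$. As $|d_{k1}|\le\Delta_k$, the first part of (3.3) follows.

In both ranges of $v_k$ there is a vector $\hat d$ with $|\hat d|\le Kv_k$ and $V_k(\hat d)\le(1-a)v_k$. If $v_k>0$, use the trial point $\theta(\rho_k/v_k)\hat d$ in (2.1), with a small fixed $\theta>0$. It gives $\Psi_k\ge a\theta\mu_k\rho_k-K\theta^2\rho_k^2$. Since $\mu_k\ge\mu_0$ and $\rho_k\le\bar\Delta$, the second part of (3.3) follows. It is trivial if $v_k=0$.

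Finally, let $v_k\le\bar v$, with $k$ so large that $\epsilon_k<\eta$. Then $I_k\subseteq I^*$ for a neighbourhood containing $x_k$. By (3.5) and the choice of $\bar v$, the vector $\theta\Delta_ky(x_k)$ is feasible for (2.2) when the fixed number $\theta$ is small. For the radius constraint we use $|\tau_kd_{k1}|\le\delta\Delta_k$. Hence $\Phi_k\ge\theta\Delta_k-K\theta^2\Delta_k^2$, which gives (3.4). ∎

**Theorem 3.3.** *Let Assumption 2.2 hold. If $\{\epsilon_k\}$ is nonincreasing, $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$, then $\{x_k\}$ has a stationary accumulation point.*

*Proof.* Suppose not. Since $|d_{k2}|\le2\bar\Delta$, (2.5) and (3.3) give, for large $k$,

$$Pred_k(\mu_k)\ge\tau_k\Psi_k+\Phi_k-K\tau_k\rho_k. \tag{3.7}$$

As $\Psi_k\ge a\mu_k\rho_k$, the test (2.3) holds once $\mu_k$ exceeds a constant. Each increase at least doubles $\mu_k$, so $\mu_k$ is eventually constant. From then on, (2.3) and (3.3) give $Pred_k\ge a\tau_k\rho_k$. Substituting this into (3.7) gives $\Phi_k\le K\,Pred_k$.

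If $v_k\le\bar v$, then (3.4) yields $Pred_k\ge a\Delta_k$.

If $v_k>\bar v$, then $\rho_k\ge a\Delta_k$, and so $Pred_k\ge a\tau_k\Delta_k$. When $\tau_k<1$, some $i\notin J_k$ satisfies

$$\epsilon_k<c_i(x_k)=-\tau_k\nabla c_i(x_k)^Td_{k1}\le K\tau_k\Delta_k .$$

Thus (3.1) holds in every case, and Lemma 3.1 contradicts $\sum\epsilon_k=\infty$. ∎

## 4. Lower Bounds on Linear Programs

The linear programs of this section are solved with $B_k=I$ and parameters satisfying (2.8). Geometrically decreasing steps would soon fall below a tolerance such as $k^{-2}$. To defeat every summable sequence we must be able to prescribe the step lengths, and we do this by means of a recurrence.

Let $\ell_1,\dots,\ell_M$ be rational linear forms on $\Re^{R+1}$, where $R\ge1$. Consider positive sequences $\{u_k\}_{k\ge-R-1}$ such that

$$u_k\le4u_{k-1}\ \ (k\ge-R),\qquad u_k=\min_i\ell_i(U_k)\ \ (k\ge0),\qquad U_k=(u_{k-1},\dots,u_{k-R-1}). \tag{4.1}$$

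We construct a linear program which depends only on the forms.

For $r=1,\dots,R$ let $e_{r0}=(1,r+1)^T$ and $e_{r1}=(r+1,1)^T$. The cosines $\kappa_r=2(r+1)/(1+(r+1)^2)$ of the angles between these vectors satisfy $1>\kappa_1>\dots>\kappa_R>0$. Let $S$ be the shift $(Su)_k=u_{k-1}$, and define

$$\pi(S)=\prod_{r=1}^R(1+\kappa_rS),\qquad\pi_r(S)=\frac{\pi(S)}{1+\kappa_rS},$$

$$\alpha_k=(\pi(S)u)_k\ \ (k\ge-1),\qquad m_{r,k}=\kappa_r\big((1+S)\pi_r(S)u\big)_{k-1}\ \ (k\ge0).$$

All these polynomials have positive coefficients. Hence

$$\alpha_k\ge u_k\ \ (k\ge-1),\qquad\alpha_k\le4\alpha_{k-1},\quad m_{r,k}\ge\kappa_r\alpha_{k-1}\ \ (k\ge0). \tag{4.2}$$

The identity $(1+\kappa_rS)\pi_r=\pi$ gives

$$m_{r,k+1}=\kappa_r(\alpha_k+\alpha_{k-1}-m_{r,k}). \tag{4.3}$$

The $R+1$ polynomials $\pi,(1+S)\pi_1,\dots,(1+S)\pi_R$ have degree $R$. They are linearly independent, as one sees by evaluating first at $-1$ and then at each $-1/\kappa_r$. So $Y_k=(\alpha_{k-1},m_{1,k},\dots,m_{R,k})$ is the image of $U_k$ under a fixed invertible rational matrix. (This change of variables is the controller form of linear systems theory; see Kailath(1980).) Since $\alpha_k-u_k$ is a linear form in $U_k$, there are fixed rational linear forms $\Lambda_i$ with

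$$\alpha_k=\min_i\Lambda_i(Y_k),\qquad k\ge0. \tag{4.4}$$

Put $\Gamma=(5+\max_i|\Lambda_i(1,0,\dots,0)|)/\kappa_1$. The variables are the scalars $t$, $h_p$, $\omega_{ip}$ and the vectors $w_r\in\Re^2$, where $p\in\{0,1\}$, $i\le M$ and $r\le R$. Writing $p'=1-p$, the program is

$$\begin{aligned}\min\ &-2(h_0+h_1)\\ s.t.\ \ &t-1=0,\\ &A_p:=t-h_p\ge0,\\ &C_{rp}:=e_{rp}^Tw_r-h_p\ge0,\\ &D_{ip}:=\omega_{ip}+h_{p'}-t+\Lambda_i(h_{p'}-h_p,C_{1p},\dots,C_{Rp})+\Gamma C_{1p'}\ge0.\end{aligned}\tag{4.5}$$

Its constraint matrix is square and block triangular, with nonsingular diagonal blocks. So it is feasible, and its optimal value is $-4$.

The normal step will increase $t$ until a constraint $D_{ip}$ blocks it. The second step will then raise $h_p$ to $t$. This releases the blocking constraint and records the step length in the vectors $w_r$.

Let $t_{-1}=0$ and $t_{k+1}=t_k+\alpha_k$. For $k\ge0$ and $p\equiv k\pmod2$, define the point $\hat x_k$ by

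$$t=h_{p'}=t_k,\qquad h_p=t_{k-1},\qquad C_{rp}=m_{r,k},\qquad C_{rp'}=0,\qquad\omega=0. \tag{4.6}$$

In particular, $\hat x_0$ is a fixed rational linear function of $U_0$.

**Lemma 4.1.** *Suppose that (4.1) holds, $t_0<1$, and $\epsilon_k<\kappa_R\min\{u_{k-1},u_k\}$ for all $k\ge0$. Apply Algorithm 2.1 to (4.5) from $x_0=\hat x_0$. Then $x_k=\hat x_k$ and $\mu_k=\mu_0$ as long as $t_k<1$. At the first $k$ with $t_k\ge1$, if there is one, $x_k$ is feasible.*

*Proof.* Assume inductively that $x_k=\hat x_k$, $t_k<1$, $\mu_k=\mu_0$ and $\Delta_k\ge\Delta_0$. At this point $A_{p'}=C_{rp'}=0$. By (4.2), (4.4) and the choice of $\Gamma$, the other inequalities have the values

$$\begin{gathered}A_p=\alpha_{k-1},\qquad C_{rp}\ge\kappa_R\alpha_{k-1},\qquad\min_iD_{ip}=\alpha_k,\\ D_{ip'}=-\alpha_{k-1}\big(1+\Lambda_i(1,0,\dots,0)\big)+\Gamma m_{1,k}\ge4\alpha_{k-1}\ge\alpha_k .\end{gathered}\tag{4.7}$$

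These values exceed $\epsilon_k$. Hence $I_k$ consists exactly of $A_{p'}$ and the $C_{rp'}$.

Let $e_t$ be the unit vector of the coordinate $t$. We have $\psi_k(d)\ge\frac12|d|^2+\mu_k|t_k+d_t-1|$. Since $\mu_k\ge1$, the right side is minimized by $d=(1-t_k)e_t$. This vector lies in the trust region and satisfies the constraints in $J_k$, so equality holds there. Thus $d_{k1}=(1-t_k)e_t$.

Along $e_t$ only the constraints $D_{ip}$ and $D_{ip'}$ decrease, all at unit rate. By (4.7),

$$\tau_kd_{k1}=\min\{\alpha_k,1-t_k\}\,e_t .$$

Without its radius constraint, (2.2) is the projection of $-g_k$ onto a convex set containing $0$. The projection has length at most $|g_k|=2\sqrt2$, and $1+2\sqrt2<4$. So the radius constraint can be ignored.

Both $g_k$ and $d_{k2}$ are orthogonal to $e_t$, so (2.6) holds. By Lemma 2.3 the step is accepted, $\mu_{k+1}=\mu_k$ and $\Delta_{k+1}\ge\Delta_k$. All the inequalities hold at $x_{k+1}$. If $t_{k+1}\ge1$, then $x_{k+1}$ is therefore feasible.

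Now let $t_{k+1}<1$, and let $d=\hat x_{k+1}-\hat x_k-\alpha_ke_t$. Put

$$\beta=\alpha_k+\alpha_{k-1}\le1,\qquad\lambda_r=\beta-m_{r,k}=m_{r,k+1}/\kappa_r\in(0,1).$$

By (4.3) and (4.6), the only nonzero components of $d$ are

$$d_{h_p}=\beta,\qquad d_{w_r}=\nu_re_{rp},\qquad\text{where }\nu_r=\frac{\lambda_r}{1+(r+1)^2}.$$

This vector is feasible for (2.2). Indeed, it leaves $t$ and $A_{p'}$ unchanged, increases each $C_{rp'}$, and brings $A_p$ and the $C_{rp}$ to zero. All the constraints $D_{ip},D_{ip'}$ are positive at $\hat x_{k+1}$, by (4.7) for $k+1$. Moreover, for a suitable scalar $\lambda$,

$$g_k+d=\lambda e_t+2\nabla A_{p'}+\Big(2-\beta-\sum_r\nu_r\Big)\nabla A_p+\sum_r\nu_r\nabla C_{rp}.$$

Since $\sum_r\nu_r<\sum_{j\ge2}j^{-2}<1$, the inequality multipliers are positive. They belong to constraints of (2.2) which are active at $d$. Hence $d=d_{k2}$ and $x_{k+1}=\hat x_{k+1}$. ∎

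Next we show that the scalar recurrence (4.1) can follow an iteration in several variables. Call a map $F:\Re^{1+N}\to\Re^{1+N}$ *min-linear* if its components are obtained from the coordinates by finitely many rational linear combinations and minima. Maxima are then available too. Call an orbit $z_{j+1}=F(z_j)$, with $z_j=(\sigma_j,y_j)$ and $j\ge-2$, *admissible* if

$$\sigma_j>0,\qquad y_j\in[0,\sigma_j]^N,\qquad\sigma_j/2\le\sigma_{j+1}\le2\sigma_j .$$

**Lemma 4.2.** *For each min-linear $F$ there are an integer $L\ge3$ and rational forms $\ell_i$, with $R+1=2L$, such that every admissible orbit yields a solution of (4.1) with*

$$\sigma_j\le u_k\le3\sigma_j,\qquad j=\lfloor k/L\rfloor . \tag{4.8}$$

*If $z_{-2}$ is rational, then $U_0$ is rational and can be computed from it.*

*Proof.* List functions $G_1,\dots,G_{L-2}$ of $z=(\sigma,y)$ as follows. The first $N$ are the coordinates of $y$. Each later one is the minimum of two linear combinations of $\sigma$ and earlier functions. The list is long enough that each component of $F$ is a linear combination of $\sigma$ and the $G_l$. By homogeneity there is an integer $K$ with $|G_l(z)|\le K\sigma$ whenever $y\in[0,\sigma]^N$.

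Define block $j$ of the sequence, namely $u_{jL},\dots,u_{jL+L-1}$, to be

$$\sigma_j,\quad3\sigma_j,\quad\tfrac32\sigma_j+\frac{G_1(z_j)}{2K},\quad\dots,\quad\tfrac32\sigma_j+\frac{G_{L-2}(z_j)}{2K}.$$

The entries after the second lie in $[\sigma_j,2\sigma_j]$, so (4.8) holds. The ratio $u_{k+1}/u_k$ equals $3$ if $L$ divides $k$, and lies in $[\frac14,2]$ otherwise.

For each position $i\in\{0,\dots,L-1\}$, the construction provides two fixed forms $\ell_i^1,\ell_i^2$, possibly equal, such that

$$u_k=\min\{\ell_i^1(U_k),\ell_i^2(U_k)\}\qquad\text{if }k\ge0,\ k\equiv i\pmod L .$$

To select the correct position, use the form $T_i(U_k)=3u_{k-i-L}-u_{k-i-L+1}$. It vanishes if $k\equiv i$, and is at least $u_{k-i-L}$ otherwise. Every entry of $U_k$ is within a factor $4^{2L}$ of $u_k$. So for a large integer $W$, independent of the orbit, both forms $\ell_i^1+WT_i$ and $\ell_i^2+WT_i$ are at least $u_k$ when $k\not\equiv i$. These $2L$ forms satisfy (4.1). ∎

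We call the resulting problem (4.5) *the program of $F$*. Put $\kappa=\kappa_R/5$, and choose an integer $H\ge3L\pi(1)$. By (4.1) and (4.8), the condition on the tolerances in Lemma 4.1 holds if

$$\epsilon_k\le\kappa\,\sigma_{\lfloor k/L\rfloor}. \tag{4.9}$$

The definition of $\alpha_k$ and (4.8) also give

$$t_0\le H\sigma_{-2},\qquad\sum_{j\ge0}\sigma_j\le\lim_{k\to\infty}t_k\le H\sum_{j\ge-2}\sigma_j. \tag{4.10}$$

Suppose that (4.9) holds and that the last expression is at most $1/2$. Then $v(x_k)=1-t_k\ge1/2$ for all $k$. Since $m_{r,k}\to0$ by (4.3), the iterates (4.6) converge. The radii are bounded by Lemma 2.3, so the run satisfies Assumption 2.2.

**Theorem 4.3.** *There are a solvable rational linear program with a nonsingular constraint matrix and a constant $\gamma>0$ with the following property. For every nonnegative sequence with $\sum\epsilon_k\le\gamma$, there is a starting point with $|x_0|\le1$ from which Algorithm 2.1, with $B_k=I$ and (2.8), converges to a nonstationary point. Along this run $\mu_k=\mu_0$ and $v(x_k)\ge1/2$.*

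*Proof.* Let $b=\min\{\sigma,\max\{0,3y-\sigma\}\}$, and take the program of

$$F(\sigma,y)=\Big(\tfrac12\sigma+\tfrac32b,\ \ \tfrac32\min\{y,\sigma-b\}+6\min\{y,b\}-4b\Big).$$

Given bits $\beta_j\in\{0,1\}$, let $\xi_j=\sum_{i\ge0}2\beta_{j+i}3^{-i-1}$. At $(\sigma,\sigma\xi_j)$ we have $b=\beta_j\sigma$. Hence

$$F(\sigma,\sigma\xi_j)=(\sigma',\sigma'\xi_{j+1}),\qquad\sigma'=\begin{cases}2\sigma,&\beta_j=1,\\ \sigma/2,&\beta_j=0.\end{cases}$$

Thus every positive sequence $\{\sigma_j\}$ which is doubled or halved at each step belongs to an admissible orbit.

We choose such a sequence lying above the tolerances. Define

$$E_i=\gamma2^{-i}+\sum_{\lfloor k/L\rfloor=i}\epsilon_k\ \ (i\ge0),\qquad\bar E_j=\frac1\kappa\sum_{i\ge0}2^{-|i-j|}E_i\ \ (j\ge-2).$$

Then $\frac12\le\bar E_{j+1}/\bar E_j\le2$ and $\sum_j\bar E_j\le9\gamma/\kappa$. Start with $\sigma_{-2}=\bar E_{-2}$. Set $\sigma_{j+1}=\sigma_j/2$ if this is at least $\bar E_{j+1}$, and $\sigma_{j+1}=2\sigma_j$ otherwise. Both cases preserve the inequalities

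$$\bar E_j\le\sigma_j\le4\bar E_j .$$

So (4.9) holds, and $\sum\sigma_j\le36\gamma/\kappa$. Choose $\gamma\le\kappa/(72H)$. Then the right side of (4.10) is at most $1/2$, which gives the required run. By (4.8), $|\hat x_0|$ is at most a constant times $\gamma$, so a small $\gamma$ also ensures $|x_0|\le1$. ∎

The first $N$ iterations do not depend on later tolerances. Hence the theorem also gives a run with $v(x_k)\ge1/2$ for all $k\le N$ whenever $\sum_{k<N}\epsilon_k\le\gamma$. In particular, with a constant tolerance $\epsilon$ the algorithm can need more than $\lfloor\gamma/\epsilon\rfloor$ iterations to bring the violation below $1/2$ on this fixed problem.

**Theorem 4.4.** *For a nonnegative nonincreasing sequence $\{\epsilon_k\}$ the following are equivalent.*

*(1) Every run of Algorithm 2.1 satisfying Assumption 2.2 has a stationary accumulation point.*

*(2) $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$.*

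*If (2) fails, then (1) fails on a solvable linear program with $B_k=I$.*

*Proof.* Theorem 3.3 shows that (2) implies (1).

Suppose that $\epsilon_k\ge\bar\epsilon>0$ for all $k$. Minimize $x$ subject to $x\ge0$, starting from $x_0=\bar\epsilon$. The constraint is always in $I_k$, so every step is zero, and $x_0$ is not stationary.

Suppose that $\sum\epsilon_k<\infty$. Choose $\Theta\ge1$ with $\sum\epsilon_k/\Theta\le\gamma$, and take the run of Theorem 4.3 for the tolerances $\epsilon_k/\Theta$. Multiply all the inequalities of the program by $\Theta$, and use the tolerances $\epsilon_k$. In the proof of Lemma 4.1 this changes neither $I_k$ nor the steps. The run therefore has the same nonstationary limit. ∎

For the last result we use the following fact from Minsky(1967), Chapter 14. There is a fixed machine with two nonnegative integer counters, whose instructions are increments, decrements of nonzero counters and tests for zero, such that halting from a given initial configuration is undecidable.

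**Theorem 4.5.** *Let $\epsilon_k=0$, $B_k=I$, and let (2.8) hold. There are a fixed solvable rational linear program with a nonsingular constraint matrix, and a computable map from configurations of this machine to rational starting points, such that:*

*(1) if the machine halts, then $x_k$ is constant and optimal for all large $k$;*

*(2) otherwise $x_k$ converges to a nonstationary point with violation at least $1/2$.*

*Consequently, convergence to a solution from a given rational point is undecidable. No computable function of the starting point bounds the number of iterations on the runs which reach a solution.*

*Proof.* Encode a configuration by a vector $z=(\sigma,y)$ with $\sigma>0$. Counter $i$, with value $n_i$, is represented by $y_i=2^{-n_i}\sigma$. Each state has one more coordinate, equal to $\sigma$ for the current state and $0$ for the others. The number $Z_i=\max\{0,2y_i-\sigma\}$ is $\sigma$ if $n_i=0$, and is $0$ otherwise.

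A case $\theta$ consists of a state and the outcomes of the two zero tests. Let $b_\theta$ be the minimum of three numbers: the coordinate of that state, and $Z_i$ or $\sigma-Z_i$ for $i=1,2$, according to the outcomes. Then $b_\theta=\sigma$ for the current case and $b_\theta=0$ for all others.

In each case the instruction acts linearly on $z$, by permuting state coordinates and by halving or doubling a counter coordinate. Let $F_\theta$ be one half of this linear map. For the halting state, let $F_\theta$ be the identity instead. Take the program of

$$F(z)=\sum_\theta F_\theta\min\{z,b_\theta\},$$

where the minimum is componentwise. Encode the initial configuration with $\sigma_{-2}=1/(4H)$. The orbit is admissible and follows the machine, $\sigma_j$ is halved at each step until it halts, and $t_0\le1/4$.

If the machine never halts, then $H\sum\sigma_j=1/2$, and (2) follows from (4.10).

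If it halts, then $\sum\sigma_j=\infty$. By (4.10) and Lemma 4.1, some iterate is feasible. From then on $d_{k1}=0$, and by Lemma 2.3, $x_{k+1}$ is the projection of $x_k-g$ onto the feasible set, where $g=\nabla f$. Each step reduces $f$ by at least $\frac12|s_k|^2$, so $s_k\to0$. Also $-s_k\in g+\mathcal N(x_{k+1})$, where $\mathcal N$ is the normal cone of the feasible set. There are only finitely many such closed sets, so $0\in g+\mathcal N(x_{k+1})$ for some $k$. That iterate is optimal, and all later steps are zero. This proves (1).

A decision procedure or a computable iteration bound would therefore decide halting. ∎

## 5. An Example with Exact Hessians

The programs of section 4 have many optimal solutions, and $B_k=I$ is not their Hessian. Neither feature is needed for jamming at zero tolerance. With $x=(t,h_0,h_1,\omega)$, consider

$$\begin{aligned}\min\ &\tfrac12\left[(t-1)^2+(h_0-1)^2+(h_1-1)^2+\omega^2\right]\\ s.t.\ \ &c_E:=t-\tfrac12=0,\qquad A_p:=t-h_p\ge0\ \ (p=0,1),\\ &D:=\omega+\tfrac16(h_0+h_1)-t\ge0.\end{aligned}\tag{5.1}$$

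The four constraint gradients are independent. The solution is $(\frac12,\frac12,\frac12,\frac13)$, with inequality multipliers $\frac59,\frac59,\frac13$. Let $\bar x_0=(-\frac14,-\frac12,-\frac14,0)$.

**Theorem 5.1.** *Let $\epsilon_k=0$ and let (2.8) hold. Consider any quadratic program whose coefficients are sufficiently close to those of (5.1), and let $B_k$ be its Hessian $Q$. From every $x_0$ sufficiently close to $\bar x_0$ with $A_1(x_0)\le0$, all steps are accepted, $\mu_k=\mu_0$, and $x_k$ converges to an infeasible nonstationary point. In particular, failure occurs on a nonempty open set of problems and starting points.*

*Proof.* Let $\hat n$ be the multiple of $Q^{-1}\nabla c_E$ with $\nabla c_E^T\hat n=1$. Put $\eta_p=\nabla A_p^T\hat n$ and $\eta=-\nabla D^T\hat n$. Let $X(e,y)$ minimize $f$ subject to $c_E=e$, $A_0=y_0$ and $A_1=y_1$. This map is affine, so we can write

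$$D(X(e,y))=\zeta(e)-\gamma_0y_0-\gamma_1y_1,\qquad\zeta(e)=\beta(e^*-e).$$

All these quantities depend continuously on the data. For (5.1) they are

$$\hat n=(1,0,0,0),\quad\eta=\eta_p=1,\quad\gamma_p=\tfrac16,\quad\beta=\tfrac23,\quad e^*=-\tfrac12 .$$

Let $e\in[-0.8,-0.4]$ and $y\in[0,1]^2$. For (5.1), the multiplier of $A_p$ at $X(e,y)$ is $1-h_p\ge0.9$, and $\hat n^T\nabla f=t-1\le-0.9$. These points form a set of diameter less than $3$. The signs and the bound on the diameter persist for nearby data.

We claim that for $k\ge1$, with $p\equiv k\pmod2$ and $p'=1-p$,

$$x_k=X(e_k,y),\quad y_{p'}=0<y_p\le1,\quad-0.8\le e_k<e^*,\quad\rho_k:=\frac{D(x_k)}{\eta\,\zeta(e_k)}\in[0.7,0.8]. \tag{5.2}$$

Assume (5.2). Then $I_k$ contains only $A_{p'}$, and

$$\psi_k(d)\ge\tfrac12d^TQd+\mu_k|e_k+\nabla c_E^Td| .$$

The right side is minimized by $|e_k|\hat n$, because $|e_k|\hat n^TQ\hat n<1\le\mu_k$. Equality holds there since $\eta_{p'}>0$, and this vector has length less than $1$. Thus $d_{k1}=|e_k|\hat n$. Only $D$ can block it, and so

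$$\tau_kd_{k1}=\alpha_k\hat n,\qquad\alpha_k=\rho_k\zeta(e_k),\qquad e_{k+1}=e_k+\alpha_k,\qquad\zeta(e_{k+1})=(1-\beta\rho_k)\zeta(e_k). \tag{5.3}$$

We have $\hat n^TQd=0$ whenever $\nabla c_E^Td=0$. Therefore (2.2) minimizes $f$ at the new point, within the trust region, subject to

$$c_E=e_{k+1},\qquad A_{p'}\ge\eta_{p'}\alpha_k,\qquad A_p\ge0,\qquad D\ge0 .$$

Consider $X(e_{k+1},y^+)$ with $y_p^+=0$ and $y_{p'}^+=\eta_{p'}\alpha_k$. It lies in the trust region and has positive multipliers. So it is the minimizer, provided that $D>0$ there. The value of $D/(\eta\zeta)$ at this point is

$$\rho_{k+1}=\frac1\eta\left(1-\frac{\gamma_{p'}\eta_{p'}\rho_k}{1-\beta\rho_k}\right).$$

For (5.1) this is the map $\rho\mapsto1-\rho/(6-4\rho)$. It takes $[0.7,0.8]$ onto $[\frac57,\frac{25}{32}]$, which lies in the interior of $[0.7,0.8]$. Hence $\rho_{k+1}\in[0.7,0.8]$ for all nearby data, and in particular $D>0$.

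Condition (2.6) holds, because the model is exact, $d_{k1}^TQd_{k2}=0$ and $\hat n^Tg_k<0$. By Lemma 2.3 the step is accepted, $\mu_k$ is unchanged and the radius does not decrease. So (5.2) holds for $k+1$.

The same argument applies to the first iteration, with the lower bound $A_1(x_0)+\eta_1\alpha_0$ on $A_1$, where $\alpha_0=D(x_0)/\eta$. For (5.1) and $\bar x_0$ it gives $e_1=-\frac58$, $y=(0,\frac18)$ and $\rho_1=\frac34$. By continuity, (5.2) holds at $k=1$ for nearby data and starting points.

By (5.3), $\zeta(e_k)$ tends to zero geometrically. Thus $x_k\to X(e^*,0)$, where $c_E=e^*$ is close to $-\frac12$. The constraints are linear and consistent, so this point is not stationary. ∎

For (5.1) itself $\rho_k=\frac34$, so that $t_k=-2^{-k-2}$ and $\alpha_k=2^{-k-3}$. Table 1 lists the first iterates.

**Table 1.**

| $k$ | $t$ | $h_0$ | $h_1$ | $\omega$ | $\tau_k$ | $v(x_k)$ |
|---|---|---|---|---|---|---|
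| 0 | −1/4 | −1/2 | −1/4 | 0 | 1/6 | 3/4 |
| 1 | −1/8 | −1/8 | −1/4 | 0 | 1/10 | 5/8 |
| 2 | −1/16 | −1/8 | −1/16 | 0 | 1/18 | 9/16 |
| 3 | −1/32 | −1/32 | −1/16 | 0 | 1/34 | 17/32 |

The Hessian of the Lagrangian of (5.1) is $I$. So BFGS updating from $B_0=I$, with or without damping, produces the same run.

The example also applies to the original stopping test $|s_k|\le\epsilon$, with $\epsilon=10^{-6}$, when the same number is used as the activity tolerance. Multiply the three inequalities of (5.1) by $10$. Their nonzero values at $x_k$ are then at least $10\alpha_k$, while $|s_k|=\sqrt{10}\,\alpha_k$. The step length halves at each iteration, so these values exceed $\epsilon$ up to and including the first iteration with $|s_k|\le\epsilon$. The algorithm stops there, with a violation greater than $1/2$.
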